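# Clustered and Timed Switching for Online Learning with Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that follows one of $N$ experts at each of $T$ steps and should keep its average cost over every $\tau$ consecutive steps below a limit. Rewards and costs are fixed in advance by an opponent and revealed after each step, and $T$ is known. Let $h=1+\ln N$. For regret targets $\sqrt{hT}+\tau h\lesssim R\lesssim T$ and experts that satisfy all constraints, we show that the smallest worst-case expected number of violated constraints is, up to universal factors,

$$\sqrt{\tau hT\ln(1+1/\lambda)}\;(1+\lambda)^{-1/(\tau-1)},\qquad \lambda=\frac{R^2}{\tau hT}.$$

This improves on the bound $O(\tau hT/R)$ given by forecasters with an optimal number of switches. When each expert may violate a known number $x$ of constraints, our learner incurs at most $\min\{Nx,\,O(xh\ln(2T/R))\}$ further violations in expectation.

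## Introduction

Prediction with expert advice (Cesa-Bianchi & Lugosi 2006) combines several policies into one that earns nearly as much as the best of them. It does not preserve their other properties. In particular, a mixture of policies can exceed a moving-average cost limit that each policy respects.

Kveton et al. (2008) addressed this with a lazy learner. Their main result gives regret $O(T^{3/4})$ and $Nx+O(\tau\sqrt T)$ violations, where each switch is charged $\tau$ violations. Forecasters with an optimal number of switches improve this to regret $R$ and $Nx+O(\tau hT/R)$ expected violations. To our knowledge, this is the best guarantee available so far.

This paper makes two contributions. Both concern expected values against an oblivious opponent, with $T$ and $x$ known and $\sqrt{hT}+\tau h\lesssim R\lesssim T$.

First, we give a learner that controls *when* it switches, and improves the guarantee in three ways.

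- At the optimal regret $O(\sqrt{hT})$, and for $T\ge64\tau^2h$, the violations caused by switching fall from $O(\tau\sqrt{hT})$ to $O(\sqrt{\tau hT\ln\tau})$.
- For fixed $\tau$ and $N$, and $x=0$, the violations are bounded already at regret $T^{\tau/(\tau+1)}$. The earlier bound needs linear regret for this.
- The term $Nx$ can be replaced by $O(xh\ln(2T/R))$.

Second, we prove a lower bound for all learners that follow an expert at every step. It matches the upper bound up to a universal factor when $x=0$, and up to a factor $O(h)$ otherwise.

We begin with the problem and the related literature. We then describe and analyze the learner, and finish with the lower bound.

## Online constrained optimization

There are $N\ge2$ experts. At step $t$, the action of expert $n$ has reward $r_t(n)\in[0,1]$ and cost $c_t(n)\in[0,1]$. The opponent is *oblivious*, which means that these numbers are fixed before play. The learner picks an expert $\theta_t$, possibly at random, and then sees all rewards and costs of that step.

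Fix a window length $\tau\ge2$ and a limit $c_0\in(0,1)$, and write $K=\tau-1$. The constraint at step $t$ is $g_t(\theta)\le c_0$, where

$$g_t(\theta)=\frac1{|W_t|}\sum_{s\in W_t}c_s(\theta_s),\qquad W_t=\{\max(1,t-K),\dots,t\}.$$

The *regret* and the *violation count* of the learner are

$$\max_n\sum_{t=1}^T r_t(n)-\mathbb E\sum_{t=1}^T r_t(\theta_t)\qquad\text{and}\qquad V=\mathbb E\sum_{t=1}^T\mathbf 1[g_t(\theta)>c_0].$$

We keep the hypothesis of Kveton et al. (2008) on the experts.

**Assumption 1.** *Each expert, when followed at all steps, violates at most $x$ constraints, where $x\in\{0,\dots,T\}$.*

The learner knows $T$, $\tau$, $c_0$ and $x$. Kveton et al. construct such experts with the help of a zero-cost action, but their forecaster only follows experts. We likewise give the learner no additional action. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

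## Existing work

Proposition 1 of Kveton et al. (2008) treats exponential weights with rate $\eta$, resampled every $L$ steps. It bounds the regret by $\ln(N)/\eta+\eta TL/2$. It bounds the violations on every run by $Nx+U\tau$, where $U$ is the number of switches. The restriction on the experts avoids the impossibility result of Mannor and Tsitsiklis (2006).

The forecasters of Kalai and Vempala (2005) and of Geulen, Vöcking and Winkler (2010) attain any regret $R\gtrsim\sqrt{hT}$ with $\mathbb E[U]=O(hT/R)$. Therefore they give

$$V\le Nx+O(\tau hT/R).\tag{1}$$

Altschuler and Talwar (2018) show that a switching budget of this order is necessary. Blum and Shao (2020) use the same forecasters to control the cumulative excess of a secondary loss.

Recent constrained models differ from ours. Abdullah et al. (2026) allow convex constraints with memory and bound the total magnitude of the violations, which does not bound their number. Hosseini, Abbasi-Yadkori and Vakili (2026) satisfy window constraints exactly, but their feasible set is known in advance. For a budget $B$ without memory, Sarkar, Mukhopadhyay and Sinha (2025) obtain consumption $O(B\log T)+\tilde O(\sqrt T)$. Our dependence on $x$ is a counterpart of their result for windows.

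The closest work in technique is that of Asi et al. (2026). They bet on a rising expert at a random threshold and spend the resulting advantage on waiting longer, so as to use few distinct experts. Our clustered mode applies that principle to a different resource, the number of windows that contain a switch.

Our analysis also borrows the local-time identity for stop-loss trading (Carr & Jarrow 1990) and a rate update in the style of AdaHedge (de Rooij et al. 2014). Switching at a maximum of partial sums is the idea of the cycle lemma (Dvoretzky & Motzkin 1947). The lower bound uses batched random rewards, as in Altschuler and Talwar (2018), and phases of growing reward, as in Immorlica et al. (2022).

## Online learning with constraints

Charging $\tau$ violations to each switch is wasteful for two reasons. Switches that are close together spoil the same windows. Moreover, a well-placed switch spoils none.

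### An illustrative example

**Example 1.** Let $\tau=2$ and $c_0=1/2$. Expert 1 always has cost $1/2$, and expert 2 has costs $0,1,0,1,\dots$. Both satisfy all constraints. A switch from expert 1 to expert 2 after an odd step creates a window of total cost $3/2$, which is a violation. A switch after an even step creates no violation.

An opponent can make safe moments rare, and waiting for them increases the regret. We therefore time the switches when the regret target is large, and cluster them when it is small.

### Lazy learning with clustered and timed switches

Fix a regret target $R$ with

$$\max\{8\sqrt{hT},\,64\tau h\}\le R\le T,\tag{2}$$

and define

$$\eta=\frac{4h}R,\qquad\lambda=\frac{R^2}{\tau hT},\qquad \Psi=\sqrt{\tau hT\ln(1+1/\lambda)}\;(1+\lambda)^{-1/K}.$$

If $\lambda<128$, the learner runs in *clustered mode* with $L=\tau$. Otherwise it runs in *timed mode* with $\Lambda=\lfloor\lambda\tau/128\rfloor\ge\tau$ and $L=2\Lambda$. In both modes, $\eta L\le1/16$ and $L\le(1+\lambda)\tau$.

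Divide time into segments $I_1,\dots,I_M$ of length $L$, the last possibly shorter. Let $a_m(n)$ be the reward of expert $n$ in $I_m$, and let $A_m=\sum_{k<m}a_k$. Let $v_m(n)$ be the number of violations of expert $n$ in $I_m$ divided by

$$y=\max\{\min(x,L),\,x/h\},$$

with $v_m=0$ if $x=0$. Then $v_m(n)\in[0,1]$ and $\sum_m v_m(n)\le h$. Figure 1 maintains a *leader* $e_m$ for each segment.

> **Inputs:** the rate $\eta_m$ and the past rewards and costs, with $\eta_1=\eta$.
>
> **Algorithm:**
> 1. Set $\pi_m(n)=N^{-1}\exp(-\sum_{k<m}v_k(n))$, and form the distribution $p_m(n)\propto\pi_m(n)e^{\eta_mA_m(n)}$.
> 2. If $m=1$, draw $e_1$ from $p_1$. Otherwise keep $e_m=e_{m-1}$ with probability $\min\{1,p_m(e_{m-1})/p_{m-1}(e_{m-1})\}$, and else draw $e_m$ in proportion to $(p_m-p_{m-1})_+$.
> 3. Play $I_m$ in the current mode, which also specifies a number $q_m$.
> 4. Set $\bar v_m=\sum_np_m(n)v_m(n)$ and $z_m=\eta_m^2q_m+\bar v_m/2$.
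>
> **Outputs:** the leader $e_m$ and the rate $\eta_{m+1}=\eta_m/(1+z_m/(2h))$.

*Figure 1: One segment of the learner.*

**Clustered mode.** Let $i=e_m$. Independently draw a *challenger* $j$ from $p_m$ and a threshold $u$ uniformly from $(0,1/(16\eta_m)]$. Let $X_k$ be the reward of $j$ minus that of $i$ over the first $k$ steps of the segment. At step $k+1$, follow $j$ if $X_k\ge u$ and $\max_{k'\le k}X_{k'}<2u$. Otherwise follow $i$. With $X^*=\max_{0\le k\le|I_m|}X_k$, set

$$q_m=\mathbb E_{i,j\sim p_m}[(X^*)^2],$$

where the average is over all pairs of experts, drawn independently.

**Timed mode.** Set $q_m=0$. If $m=1$ or $e_m=e_{m-1}$, follow $e_m$ throughout. Otherwise let $i=e_{m-1}$, $j=e_m$, and

$$D_s=\sum_{t\le s}\big(c_t(j)-c_t(i)\big).$$

The *level* $l(s)$ is the largest $l\in\{0,\dots,K\}$ such that $D_{s-1},\dots,D_{s-l}\le D_s$. Give step $s$ the weight $w_s=b^{l(s)}$, where $b=\Lambda^{1/K}$, and draw $u$ uniformly from $(0,\Lambda]$. Follow $i$ through the first step at which the total weight accumulated in the segment reaches $u$, and follow $j$ afterwards. Since $w_s\ge1$, the wait is at most $\Lambda$ steps. For the analysis, costs after time $T$ are zero.

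**Proposition 1.** *Suppose that the opponent is oblivious and that Assumption 1 and condition (2) hold. Then the learner has regret at most $R$, and*

$$V\le O(\Psi)+\min\Big\{Nx,\;O\Big(\big(x+h\min\{x,(1+\lambda)\tau\}\big)\ln\frac{2T}R\Big)\Big\}.$$

The proof uses three lemmas, one for the leaders and one for each mode. The quantities $p_m$, $\eta_m$ and $q_m$ do not depend on the learner's random draws, and $0\le q_m\le L|I_m|$. Step 2 is the standard maximal coupling. Hence $e_m$ has law $p_m$, and $\mathbb P(e_{m+1}\ne e_m)=\sum_n(p_m(n)-p_{m+1}(n))_+$.

Let $\bar a_m$ and $\sigma_m^2$ be the mean and variance of $a_m$ under $p_m$. Let $\Gamma=\ln(2+2\eta T/h)=\ln(2+8T/R)$.

**Lemma 1.** *In both modes,*

$$\max_nA_{M+1}(n)-\sum_m\bar a_m\le\frac{2h}\eta+\sum_m\eta_m(\sigma_m^2+q_m),\tag{3}$$

$$\sum_m\bar v_m\le8h\Gamma,\qquad\sum_m\eta_m^2q_m\le2h\ln(1+\eta^2LT/h),\tag{4}$$

$$p_{m+1}\ge p_m/5,\qquad\mathbb P(e_{m+1}\ne e_m)\le\eta_m\sigma_m+\eta_m^2q_m+\tfrac32\bar v_m.\tag{5}$$

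**Proof:** For $\beta>0$, let $p_m^\beta$ be the distribution proportional to $\pi_me^{\beta A_m}$, and let

$$F_m(\beta)=\frac1\beta\ln\sum_n\pi_m(n)e^{\beta A_m(n)}.$$

Since $\pi_m$ has total mass at most one,

$$\beta F_m'(\beta)=\mathbb E_{p_m^\beta}[A_m]-F_m(\beta)=\frac1\beta\sum_np_m^\beta(n)\ln\frac{p_m^\beta(n)}{\pi_m(n)}\ge0.$$

Thus $F_m$ is nondecreasing. Since $\pi_m(n)\ge e^{-h}/N\ge e^{-2h}$ and $A_m\ge0$, we also have

$$\mathbb E_{p_m^\beta}[A_m]\ge F_m(\beta)\ge\max\Big\{\max_nA_m(n)-\frac{2h}\beta,\;-\frac h\beta\Big\}.\tag{6}$$

Put $\zeta=\eta_m(a_m-\bar a_m)$, so that $|\zeta|\le1/16$. We have $e^\zeta\le1+\zeta+\zeta^2$, and $e^\zeta(1-e^{-v})\ge v/2$ for $v\in[0,1]$. Therefore

$$Z_m:=\mathbb E_{p_m}[e^{\zeta-v_m}]\le1+\eta_m^2\sigma_m^2-\bar v_m/2.$$

Because $\eta_{m+1}\le\eta_m$, it follows that

$$F_{m+1}(\eta_{m+1})-F_m(\eta_m)\le\bar a_m+\frac{\ln Z_m}{\eta_m}\le\bar a_m+\eta_m\sigma_m^2-\frac{\bar v_m}{2\eta_m}.$$

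The rate update gives $2h/\eta_{m+1}-2h/\eta_m=\eta_mq_m+\bar v_m/(2\eta_m)$. We add these two relations, sum over $m$, and use $F_1=0$:

$$F_{M+1}(\eta_{M+1})+\frac{2h}{\eta_{M+1}}\le\frac{2h}\eta+\sum_m\bar a_m+\sum_m\eta_m(\sigma_m^2+q_m).\tag{7}$$

Together with (6), this proves (3).

By (6), the left side of (7) is at least $h/\eta_{M+1}$. The right side is at most $2h/\eta+T+2\eta LT\le2h/\eta+2T$. Hence $\ln(\eta/\eta_{M+1})\le\Gamma$. Since $w\le2\ln(1+w)$ on $[0,1]$,

$$\sum_m\bar v_m\le2\sum_mz_m\le8h\sum_m\ln\frac{\eta_m}{\eta_{m+1}}\le8h\Gamma.$$

Next let $H_m=h/\eta^2+\sum_{k<m}q_k$. The update gives $h/\eta_{m+1}^2\ge h/\eta_m^2+q_m$, so $\eta_m^2\le h/H_m$. As $q_m\le H_m$,

$$\sum_m\eta_m^2q_m\le h\sum_m\frac{q_m}{H_m}\le2h\ln\frac{H_{M+1}}{H_1}.$$

This proves (4), because $\sum_mq_m\le LT$.

Finally, (6) gives

$$\frac{d}{d\beta}\ln p_{m+1}^\beta(n)=A_{m+1}(n)-\mathbb E_{p_{m+1}^\beta}[A_{m+1}]\le\frac{2h}\beta.$$

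We integrate from $\eta_{m+1}$ to $\eta_m$ and use $p_{m+1}^{\eta_m}=p_me^{\zeta-v_m}/Z_m$ to obtain

$$p_{m+1}\ge e^{-z_m}p_{m+1}^{\eta_m}\ge p_m\exp(\zeta-v_m-\eta_m^2\sigma_m^2-z_m).$$

The exponent is at least $-\frac1{16}-1-\frac2{256}-\frac12>-\ln5$, which gives the first part of (5). The same display shows that

$$\mathbb P(e_{m+1}\ne e_m)\le\mathbb E_{p_m}[(-\zeta)_+]+\bar v_m+\eta_m^2\sigma_m^2+z_m.$$

The second part follows from $\mathbb E_{p_m}[(-\zeta)_+]\le\eta_m\sigma_m/2$ and $\eta_m\sigma_m\le1/16$. ∎

The next lemma shows that the challenger earns back the variance term in (3).

**Lemma 2.** *In clustered mode, $\sigma_m^2\le q_m$, and the expected reward in $I_m$ is at least*

$$\bar a_m+2\eta_mq_m-8\eta_m|I_m|.$$

*The probability that the challenger is followed at some step of $I_m$ is at most $16\eta_m\sqrt{q_m}$.*

**Proof:** By symmetry between $i$ and $j$, we have $\sigma_m^2=\mathbb E[(a_m(j)-a_m(i))_+^2]\le q_m$. The challenger is followed only if $u\le X^*$, which has probability at most $16\eta_m\mathbb E[X^*]\le16\eta_m\sqrt{q_m}$.

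Now fix $i$ and $j$, and define

$$\Delta_k(u)=(X_{k+1}-u)_+-(X_k-u)_+-\mathbf 1[X_k\ge u](X_{k+1}-X_k).$$

For $u$ strictly between $X_k$ and $X_{k+1}$ this equals $|X_{k+1}-u|$, and it vanishes outside the closed interval between them. It is nonnegative, and its integral over $u$ is $(X_{k+1}-X_k)^2/2\le1/2$.

Let $k^*$ be the first $k$ with $X_k\ge2u$, or $|I_m|$ if there is none. The learner's reward minus that of $i$ is

$$(X_{k^*}-u)_+-\sum_{k<k^*}\Delta_k(u)\;\ge\;u\,\mathbf 1[2u\le X^*]-\sum_{k<|I_m|}\Delta_k(u).$$

Since $X^*\le1/(16\eta_m)$, the average of the right side over $u$ is at least $16\eta_m\big((X^*)^2/8-|I_m|/2\big)$. Averaging over $i$ and $j$ finishes the proof. ∎

In timed mode, call step $s$ *risky* if $l(s)<K$ and $D_t\ge D_s$ for some $t\in\{s+1,\dots,s+K\}$.

**Lemma 3.** *Suppose that a window of length $\tau$ contains $s$ and $s+1$, and is played by $i$ through step $s$ and by $j$ afterwards. If $s$ is not risky, its cost is at most the larger of the costs of $i$ and $j$ on that window. For any pair $i,j$, the timed rule switches after a risky step with probability at most $4\Lambda^{-1/K}$.*

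**Proof:** Let the window end at $t$. Its total cost equals that of $i$ plus $D_t-D_s$. It also equals that of $j$ plus $D_{t-\tau}-D_s$. If $l(s)=K$, the second correction is nonpositive. If $l(s)<K$ and $s$ is not risky, the first is negative. This proves the first claim.

For the second claim we may assume that $b>4$. Let $s^*$ be the first step of the segment at which the accumulated weight reaches $\Lambda=b^K$. The rule selects a step $s\le s^*$, and it selects each such step with probability at most $w_s/\Lambda$. The steps of the segment before $s^*$ have total weight below $\Lambda$, so their levels are below $K$.

For risky $s$, let $f(s)\le s+K$ be the first $t>s$ with $D_t\ge D_s$. All values of $D$ strictly between these two steps are below $D_s$. Hence

$$l(f(s))\ge\min\{K,\;l(s)+f(s)-s\}.$$

We divide the risky steps $s\le s^*$ of the segment into three groups.

1. *Steps with $f(s)<s^*$.* Writing $t=f(s)$, we have $w_s\le w_tb^{-(t-s)}$. Summing first over $s$ and then over $t<s^*$ bounds the weight of the group by $\Lambda/(b-1)$.
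2. *Steps with $s<s^*\le f(s)$.* Let $s_1$ be the earliest. Its weight is at most $b^{K-1}$. Every other $s$ in the group lies strictly between $s_1$ and $f(s_1)$. Thus $D_s<D_{s_1}$ and $l(s)\le s-s_1-1\le K-2$. The weight of the group is at most $\sum_{l<K}b^l\le\Lambda/(b-1)$.
3. *The step $s^*$.* If it is risky, its weight is at most $\Lambda/b$.

The probability of a risky switch is therefore at most $3/(b-1)\le4/b$. ∎

**Proof of Proposition 1:** Call a violation of the learner at $t\in I_m$ *inherited* if $e_m$ or $e_{m-1}$ also violates the constraint at $t$, where $e_0=e_1$. There are at most $Nx$ inherited violations. By (4) and (5), their expected number is also at most

$$6y\sum_m\bar v_m\le48yh\Gamma\le48\big(x+h\min\{x,L\}\big)\Gamma.$$

This gives the second term of the bound. It remains to bound the regret and the other violations.

*Clustered mode.* By (3) and Lemma 2, the regret is at most

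$$\frac{2h}\eta+8\eta T=\frac R2+\frac{32hT}R\le R.$$

A violation that is not inherited has a window that contains a change of leader or meets a segment in which the challenger is followed. A change of leader affects at most $\tau$ windows, and a segment meets at most $2\tau$. By (5) and Lemma 2, the expected number of these violations is at most

$$\tau\sum_m\Big(34\eta_m\sqrt{q_m}+\tfrac32\bar v_m\Big)\le68\sqrt{\tau hT\ln(1+16/\lambda)}+12\tau h\Gamma.$$

The inequality uses Cauchy–Schwarz, (4), and $M\le2T/\tau$. Condition (2) gives $T/(\tau h)\ge64$ and $\Gamma\le\ln(2+T/(8\tau h))\le\sqrt{T/(\tau h)}$. Since $\lambda<128$, both terms are $O(\Psi)$.

*Timed mode.* We have $\sigma_m\le|I_m|/2$ and $\Gamma\le2.4\,T/R$. By (4) and (5), the expected number of leader changes is

$$S\le\eta T/2+12h\Gamma\le32hT/R.$$

Each change is delayed by at most $\Lambda\le R^2/(128hT)$ steps. By (3), the regret is at most

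$$\frac{2h}\eta+\frac{\eta\Lambda T}2+\Lambda S\le\frac R2+\frac{34h\Lambda T}R\le R.$$

Every switch follows one of the first $\Lambda$ steps of its segment, and $L=2\Lambda\ge\Lambda+\tau$. Hence a window that contains a switch has full length, contains no other switch, and ends in the segment of that switch. By Lemma 3, every violation that is not inherited belongs to one of at most $K$ windows around a risky switch. The expected number of these violations is at most $4K\Lambda^{-1/K}S$. Since $\Lambda\ge\lambda/128$ and $\lambda\ge128$, this is

$$O\big((\tau hT/R)\,\lambda^{-1/K}\big)=O(\Psi).\qquad∎$$

Two choices of $R$ illustrate the result for $x=0$. If $T\ge64\tau^2h$, then $R=8\sqrt{hT}$ gives $\lambda=64/\tau$ and $V=O(\sqrt{\tau hT\ln\tau})$. This improves (1) by a factor of order $\sqrt{\tau/\ln\tau}$.

If $\tau$ and $N$ are fixed, $T$ is large, and $R=T^\alpha$ with $1/2<\alpha<1$, then

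$$V=O\big(T^{(\tau-(\tau+1)\alpha)/(\tau-1)}\big),$$

with a constant depending on $\tau$ and $N$. The exponent is strictly smaller than the exponent $1-\alpha$ in (1). For $\alpha>\tau/(\tau+1)$, the probability of violating even one constraint tends to zero.

## Tightness of the bounds

We now show that neither mode can be improved by more than a constant factor.

**Proposition 2.** *Suppose that (2) holds and that $R\le T/1024$. Consider a learner that follows an expert at every step and has regret at most $R$ on all oblivious instances satisfying Assumption 1. On some such instance,*

$$V=\Omega\big(\Psi+\min\{Nx,\;x\ln(T/R),\;T\}\big).$$

We prove each term with a random instance drawn from a finite family, independently of the learner. The costs are specified through numbers $d_t(n)$ and thresholds $B_t$. Define offsets $o_t$ recursively by $\sum_{s\in W_t}o_s=B_t$, and set

$$c_t(n)=c_0+\delta\,(d_t(n)-o_t).$$

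A single small $\delta>0$ keeps all costs in $[0,1]$ throughout the family. Then

$$g_t(\theta)>c_0\iff\sum_{s\in W_t}d_s(\theta_s)>B_t.\tag{8}$$

The cost $c_t$ depends only on $d_t$ and $B_1,\dots,B_t$, so this encoding reveals no later random choices.

### A batch in which moving is costly

Take $B_t=\max_n\sum_{s\in W_t}d_s(n)$, so that no expert violates any constraint. Fix an integer $\mu\ge1$ and a reward scale $\rho\in(0,1]$, and put

$$\varphi=\frac K{32}(2\mu)^{-1/K}.$$

A *batch* consists of $\mu$ blocks of $K$ steps, followed by $K$ idle steps. At an idle step, all rewards and all $d_t(n)$ are zero. Each expert receives a label $\omega_n\in\{0,1\}$. Each label is uniform, and the vector of labels is independent of earlier batches and of the signs below.

Number the steps of the batch from 1. Step 1 is *live* and has sign $\varepsilon_1=-1$. At a step $2\le s\le\mu K$, let $J_s$ be $K$ minus the number of plus signs so far in the current and preceding blocks of the batch.

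- If $J_s<\max\{1,\varphi\}$, the batch *dies*, and step $s$ and all its later steps are idle.
- Otherwise step $s$ is live. Its sign is $\varepsilon_s=+1$ with probability $\varphi/J_s$, and $-1$ otherwise.

At a live step $s$, expert $n$ has reward $\rho\omega_n$ and $d_s(n)=\omega_n\varepsilon_s2^{-s}$. We say that the learner *moves* if it follows label 0 at step 1 and label 1 at a later live step.

**Lemma 4.** *A batch dies with probability at most $1/2$. The expected number of violations in the batch is at least $\varphi\,\mathbb P(\text{the learner moves})$.*

**Proof:** Dying in a given block requires at least $\kappa=\lfloor K-\max\{1,\varphi\}\rfloor+1$ plus signs in that block and its predecessor. Note that $0\le K-\kappa<\varphi$.

Condition on the signs before a block. At its first $z$ plus signs, $J_s$ must take $z$ predetermined, distinct, positive integer values. Hence any $z$ given positions carry the first $z$ plus signs with probability at most $\varphi^z/z!$. There are at most $2^K$ sets of positions. So the probability of dying in a given block is at most

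$$\sum_{z=0}^\kappa\frac{4^K\varphi^\kappa}{z!\,(\kappa-z)!}\le\frac{8^K\varphi^\kappa}{\kappa!}\le\frac{8^K\varphi^K}{K!}\Big(\frac K\varphi\Big)^{\varphi}\le\Big(\frac{8e^{1+1/e}\varphi}K\Big)^K\le\frac1{2\mu}.$$

Here we used $K!\ge(K/e)^K$, $(K/\varphi)^\varphi\le e^{K/e}$, and $8e^{1+1/e}<32$. A union bound over the $\mu$ blocks proves the first claim.

Now suppose that the learner first follows label 1 at a live step $s\ge2$. This event is determined before $\varepsilon_s$ is drawn, so $\varepsilon_s=+1$ with conditional probability $\varphi/J_s$. In that case, consider the $K$ windows ending at $s,\dots,s+K-1$. They end within the batch and meet no live step of another batch.

In each of these windows, the learner's sum in (8) is positive. Indeed, its terms before $s$ vanish, and $2^{-s}$ exceeds the total magnitude of its later terms.

At least $J_s$ of these windows do not start at a plus sign. The first live step of such a window has a minus sign, so every expert's sum is nonpositive and $B_t\le0$. All these windows are violated. The conditional expected number of violations is thus at least $(\varphi/J_s)J_s=\varphi$. ∎

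### Forcing the learner to move

**Proof of Proposition 2:** It suffices to prove the two terms separately.

*The term $\Psi$.* Let $k=\lfloor\log_2N\rfloor$, so that $h/3\le k\le2h$. Set

$$Q=\max\{1,\lfloor\log_4(1/\lambda)\rfloor-7\},\qquad\mu=\lceil4^{Q+7}\lambda\rceil,\qquad\nu=\Big\lfloor\frac T{2\mu\tau kQ}\Big\rfloor.$$

If $\lambda>4^{-8}$, then $Q=1$ and $\mu\tau h\le2^{17}R^2/T\le T/4$. Otherwise $\mu=1$, and (2) gives $Q\le\log_4(T/(\tau h))\le T/(4\tau h)$. In both cases $\nu\ge1$, and

$$Q/\mu=\Omega(\ln(1+1/\lambda)),\qquad\mu=O(1+\lambda).\tag{9}$$

The instance has $Q$ phases, and any remaining steps are idle. Phase $j$ uses the reward scale $\rho_j=2^{j-Q}$ and has $k$ groups of $\nu$ batches. Assign a string of $k$ bits to each expert so that every string occurs. In a batch of group $i$, toss one fair coin. The label of an expert is its $i$-th bit plus the coin, modulo 2.

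Let $\ell$ be the expected number of live steps in a batch. Lemma 4 gives $\ell\ge\mu K/2$. We measure rewards relative to $\rho\ell/2$ per batch.

The learner's first label in a batch is uniform and independent of the signs. If this label is 0, the learner earns nothing unless it moves. Its expected relative reward in phase $j$ is therefore at most $\rho_j\mu K\gamma_j$, where $\gamma_j$ is the expected number of batches of that phase in which it moves.

Now choose an expert that has label 1 at least half the time in every group of phase $j$. A sum of $\nu$ independent fair signs has expected absolute value at least $\sqrt\nu/2$, by Khintchine's inequality. The chosen expert thus has expected relative reward at least $\rho_j\mu Kk\sqrt\nu/8$ in phase $j$. The choice depends only on the coins of that phase, so its expected relative reward in earlier phases is zero.

The regret guarantee also applies when all rewards after phase $j$ are replaced by zero, and this replacement does not affect earlier play. Hence, for every $j$,

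$$\frac{\rho_j\mu Kk\sqrt\nu}8-\mu K\sum_{i\le j}\rho_i\gamma_i\le R.$$

Dividing by $\rho_j\mu K$ and summing over $j$ gives

$$2\sum_j\gamma_j\ge\frac{Qk\sqrt\nu}8-\frac{2^QR}{\mu K}.\tag{10}$$

Let $G=\sqrt{QhT/(\mu\tau)}$. Since $\nu\ge T/(4\mu\tau kQ)$, the first term on the right is at least $G/32$. Since $K\ge\tau/2$ and $\mu\ge4^{Q+7}\lambda$, the subtracted term is at most $2^{Q+1}G\sqrt{\lambda/\mu}\le G/64$. So $\sum_j\gamma_j\ge G/128$.

By Lemma 4 and (9), the expected number of violations on the full random instance is at least

$$\frac{\varphi G}{128}\ge2^{-14}\sqrt{\tau hTQ/\mu}\;\mu^{-1/K}=\Omega(\Psi).$$

Some realization of the instance attains this value.

*The term in $x$.* Let $x\ge1$, and now set

$$Q=\min\{N,\lfloor T/x\rfloor,\lfloor\log_2(T/(4R))\rfloor\}.$$

Use $Q$ phases of $\nu=\lfloor T/Q\rfloor\ge x$ steps, and let any remaining steps be idle. In phase $j$, expert $j$ earns $\rho_j=2^{j-Q}$ per step and the other experts earn nothing. Flag each step with probability $x/(8\nu)$, independently, until the phase contains $x$ flags.

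At a flagged step $t$ of phase $j$, put $d_t(j)=2^t$. All other values of $d$ are zero. Take

$$B_t=\sum_{s\in W_t,\,s<t}\max_nd_s(n)<2^t.$$

By (8), a policy violates a constraint exactly when it follows expert $j$ at a flagged step of phase $j$. In particular, Assumption 1 holds.

Let $\gamma_j$ be the expected fraction of phase $j$ in which the learner follows expert $j$. Cutting off the rewards after phase $j$ gives $\nu\rho_j-\nu\sum_{i\le j}\rho_i\gamma_i\le R$. As in (10), this yields

$$2\sum_j\gamma_j\ge Q-2^QR/\nu\ge Q/2.$$

By Markov's inequality, a phase reaches $x$ flags with probability at most $1/8$. The expected number of violations is therefore at least

$$\frac x8\sum_j\Big(\gamma_j-\frac18\Big)\ge\frac{xQ}{64}=\Omega\big(\min\{Nx,\;x\ln(T/R),\;T\}\big).\qquad∎$$

## Conclusions

For feasible experts, an oblivious opponent, and regret targets satisfying (2) with $R\le T/1024$, the optimal expected number of violated window constraints is $\Theta(\Psi)$. It is attained by clustering switches when the target is small and by timing them when it is large. When $x>0$, our bounds and the trivial bound $V\le T$ determine the optimum within a factor $O(h)$.

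Several questions remain open. We do not treat targets $R<64\tau h$, which matters only when $T<64\tau^2h$. Our violation bound holds in expectation, as does (1), and a matching high-probability bound would be useful. Finally, the lower bound relies on very small cost differences and on the absence of a zero-cost action, so smaller counts may be possible when costs lie on a coarse grid.

## References

Abdullah, M.; Iosifidis, G.; Elayoubi, S. E.; and Chahed, T. 2026. Constrained online convex optimization with memory and predictions. arXiv:2603.21375.

Altschuler, J., and Talwar, K. 2018. Online learning over a finite action set with limited switching. In *Conference on Learning Theory*.

Asi, H.; Feldman, V.; Kale, S.; Koren, T.; Singhal, M.; and Talwar, K. 2026. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.

Blum, A., and Shao, H. 2020. Online learning with primary and secondary losses. In *Advances in Neural Information Processing Systems*.

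Carr, P., and Jarrow, R. 1990. The stop-loss start-gain paradox and option valuation: A new decomposition into intrinsic and time value. *Review of Financial Studies* 3(3).

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

de Rooij, S.; van Erven, T.; Grünwald, P.; and Koolen, W. 2014. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research* 15.

Dvoretzky, A., and Motzkin, T. 1947. A problem of arrangements. *Duke Mathematical Journal* 14.

Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*.

Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.

Immorlica, N.; Sankararaman, K.; Schapire, R.; and Slivkins, A. 2022. Adversarial bandits with knapsacks. *Journal of the ACM* 69(6).

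Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Kveton, B.; Yu, J. Y.; Theocharous, G.; and Mannor, S. 2008. A lazy approach to online learning with constraints. In *International Symposium on Artificial Intelligence and Mathematics*. See also their "Online learning with expert advice and finite-horizon constraints," *AAAI* 2008.

Mannor, S., and Tsitsiklis, J. 2006. Online learning with constraints. In *Conference on Learning Theory*.

Sarkar, D.; Mukhopadhyay, S.; and Sinha, A. 2025. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.
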